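\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Lemma}{Lemma}

\newcommand{\tX}{\tilde{X}}
\newcommand{\tcX}{\tilde{\mathcal{X}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\step}[1]{\medskip\noindent{\em #1}:\quad}

\begin{document}

\title{Secret-Key Agreement Using Finite-Alphabet Physical Identifiers: A Short Proof for Less Noisy Authentication Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In secret-key agreement with a physical identifier, a key is enrolled using one noisy measurement and recovered from another with the help of public data. Yachongka, Yagi, and Ochiai determined the trade-off among secret-key, storage, and privacy-leakage rates under strong secrecy, for memoryless finite-alphabet sources, when one of the decoder's and the eavesdropper's channels is less noisy than the other. In this paper, we give a short and self-contained proof of their theorem. It covers generated and chosen keys, both orderings of the channels, and the cardinality bound. The encoder samples the test channel exactly by a race of exponential random variables and hashes the result. One inequality, proved in a few lines from Jensen's inequality, then gives key uniformity, strong secrecy, and the privacy-leakage rate. No typical sets, Markov lemma, or approximation in variational distance are needed. All the converse statements follow from one single-letterization lemma.
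\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} device can avoid storing a cryptographic key by rebuilding it, whenever it is needed, from a physical or biometric identifier. Since two measurements of the same identifier rarely agree, some {\em helper data} must be kept from the first one. This data is public. It should be short, it should reveal almost nothing about the key, and it should reveal as little as possible about the identifier, which cannot easily be replaced.

Such an {\em authentication system} involves two channels. The encoder sees the identifier through the {\em enrollment channel} (EC). The decoder and an eavesdropper (Eve) see it through the {\em authentication channel} (AC), whose two marginals are called the main channel and Eve's channel. The set of achievable secret-key, storage, and privacy-leakage rates is the {\em capacity region}. Our subject is the proof of its characterization for less noisy ACs \cite[Theorem 3]{vyo}.

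\subsection{Related Work}
The trade-off between secret-key and privacy-leakage rates was found by Ignatenko and Willems \cite{iw} and by Lai, Ho, and Poor \cite{lhp}. Two models have become standard: the generated-secret (GS) model, where the key is computed from the measurement, and the chosen-secret (CS) model, where it is supplied from outside. G\"unl\"u and Kramer \cite{gk} treated a noisy EC. G\"unl\"u et al.\ \cite{gksc} also allowed side information at Eve and obtained regions with two auxiliary random variables under weak secrecy. Yachongka, Yagi, and Ochiai \cite{vyo} showed that one auxiliary random variable is enough for less noisy ACs, under strong secrecy.

There are other routes to strong secrecy. G\"unl\"u, Schaefer, and Poor \cite{gsp} applied the output statistics of random binning \cite{yag} to a more general identifier model. Liu, Cuff, and Verd\'u \cite{lcv} used a likelihood encoder for key generation without a privacy constraint.

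Our code is built on the Poisson functional representation of Li and El Gamal \cite{le}, which on a finite alphabet is the exponential race, or Gumbel-max trick. Its error analysis is the Poisson matching lemma of Li and Anantharam \cite{la}, used essentially as in their proof of the Wyner--Ziv theorem. Poisson matching has already been applied to key generation by Hentil\"a, Shkel, and Koivunen \cite{hsk}, who derived one-shot and second-order bounds under a communication constraint. That work is the closest to ours in method.\footnote{Our description of \cite{hsk} rests on its abstract, and we do not claim that Lemma \ref{lem:hash} below has no counterpart there.} An application to compound wiretap channels appears in \cite{ll}.

Bounding the entropy of a hash value by collision probabilities and Jensen's inequality goes back to Bennett et al.\ \cite{bbcm} and Hayashi \cite{hayashi}, and a similar calculation is used for resolvability in \cite{hk}. Our converse uses the sum identity of Csisz\'ar and K\"orner \cite{ck}, with the same auxiliary random variable as in \cite{vyo}. The passage from the GS to the CS model is the usual one-time pad \cite{iw}.

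\subsection{Motivations}
With a conventional random codebook, the selected codeword and the source sequences are not independent and identically distributed (i.i.d.), and much of the proof in \cite{vyo} is spent on this fact. Reliability rests on a Markov-type lemma of Iwata and Muramatsu. Secrecy is obtained in variational distance from a lemma of Watanabe and Oohama, and is converted to entropy by a lemma of Naito et al. Privacy needs a further estimate, on the entropy of the enrolled measurement given the identifier and the codeword, which occupies an appendix of its own. On the converse side, the GS model is deduced from \cite{gksc}, while the CS model needs a separate argument.

Random binning and the likelihood encoder avoid the Markov lemma. However, they analyze an idealized distribution, transfer the conclusions to the real one in variational distance, and then convert back to mutual information. They also produce randomized encoders, whereas the encoders in \cite{vyo} are deterministic.

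We therefore look for a proof that works with a single distribution and bounds the required entropies directly.

\subsection{Summary of Contributions}
The capacity regions are those of \cite{vyo}; our contribution is the proof. It is simpler in the following respects:
\begin{itemize}
\item One hashing inequality (Lemma \ref{lem:hash}) replaces the secrecy and privacy lemmas listed above. With Eve's sequence as side information it gives key uniformity and strong secrecy, and with the identifier as side information it gives the privacy-leakage rate.
\item Averaged over the codebook, the codeword and the sources are exactly i.i.d., while each fixed codebook gives a deterministic code. Error, secrecy, and privacy are all bounded by expressions $\E\log(1+e^{T})$, with $T$ a shifted i.i.d.\ sum, so one elementary estimate handles all three.
\item One lemma (Lemma \ref{lem:single}) gives the converse for both models and both orderings, without the two-variable regions of \cite{gksc}.
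\end{itemize}
Beyond the basic rules for entropy, we use only the inequalities of Jensen and Fano and Carath\'eodory's theorem. Everything else, including the matching lemma, is proved here.

\subsection{Modeling Assumptions}
As in \cite[Theorem 3]{vyo}, all alphabets are finite, the source and channels are memoryless, and Eve is passive and knows the code. The closed-form binary and Gaussian regions of \cite{vyo} are separate results and are not treated here.

\subsection{Notation and Organization}
We write $[1:M]=\{1,\dots,M\}$, $A_k^t=(A_k,\dots,A_t)$, and $A^t=A_1^t$. Logarithms are natural, $\mathbf{1}\{\cdot\}$ is an indicator, $A-B-C$ is a Markov chain, and $P^n_{B|A}$ is the $n$-fold product of the channel $P_{B|A}$.

Section \ref{sec:model} defines the models, Section \ref{sec:main} states the theorem, Section \ref{sec:ex} records two special cases, and Section \ref{sec:con} concludes. The proofs are in the appendices.

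\section{System Models and Problem Formulations}\label{sec:model}
\subsection{System Models}
Let $(\tX^n,X^n,Y^n,Z^n)$ be i.i.d.\ according to $P_{\tX|X}P_XP_{YZ|X}$. Here $X^n$ is the identifier, and $\tX^n$, $Y^n$, and $Z^n$ are the observations of the encoder, the decoder, and Eve. The key $S$ lies in $[1:M_S]$ and the helper data $J$ in $[1:M_J]$.

A code is a pair of deterministic maps $(e,d)$. In the GS model, $(J,S)=e(\tX^n)$. In the CS model, $S$ is uniform and independent of the four sequences, and $J=e(\tX^n,S)$. In both models the decoder outputs $\widehat S=d(Y^n,J)$, and Eve holds $(J,Z^n)$.

\subsection{Problem Formulations for the GS and CS Models}
\begin{Definition}\label{def:ach}
In either model, $(R_S,R_J,R_L)\in\mathbb{R}_+^3$ is achievable if, for every $\delta>0$ and all large $n$, some code satisfies
\begin{align}
\Pr\{\widehat S\ne S\}&\le\delta, \label{c:err}\\
H(S)+n\delta\ge\log M_S&\ge n(R_S-\delta), \label{c:key}\\
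\log M_J&\le n(R_J+\delta), \label{c:sto}\\
I(S;J,Z^n)&\le\delta, \label{c:sec}\\
I(X^n;J,Z^n)&\le n(R_L+\delta). \label{c:pri}
\end{align}
The capacity regions $\mathcal{R}_G$ and $\mathcal{R}_C$ are the closures of the sets of achievable tuples in the GS and CS models, respectively.
\end{Definition}

Condition \eqref{c:sec} is strong secrecy, as the leakage is not divided by $n$. In the CS model the first inequality in \eqref{c:key} is automatic.

\section{Statement of Main Results}\label{sec:main}
We first define the ordering of channels and the rate regions.

\begin{Definition}
The channel $P_{Y|X}$ is less noisy than $P_{Z|X}$ if $I(W;Y)\ge I(W;Z)$ under $P_{WX}P_{YZ|X}$ for every joint distribution $P_{WX}$.
\end{Definition}

A {\em test channel} $P_{U|\tX}$ defines a random variable $U$ with $U-\tX-X-(Y,Z)$. Consider the constraints
\begin{align}
R_S&\le I(Y;U)-I(Z;U), \label{r:s}\\
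R_J&\ge I(\tX;U|Y), \label{r:jg}\\
R_J&\ge I(\tX;U|Z), \label{r:jc}\\
R_L&\ge I(X;U|Y)+I(X;Z). \label{r:l}
\end{align}

\begin{Definition}
Let $\mathcal{A}_G$ be the set of tuples in $\mathbb{R}_+^3$ that satisfy \eqref{r:s}, \eqref{r:jg}, and \eqref{r:l} for some test channel with $|\mathcal{U}|\le|\tcX|+3$. Define $\mathcal{A}_C$ in the same way with \eqref{r:jc} in place of \eqref{r:jg}, and let
\begin{align*}
\mathcal{A}_0=\{(0,R_J,R_L):R_J\ge0,\ R_L\ge I(X;Z)\}.
\end{align*}
\end{Definition}

These are the regions $\mathcal{A}_3$, $\mathcal{A}_4$, and $\mathcal{A}_5$ of \cite{vyo}. They are closed, because the test channels with $|\tcX|+3$ outputs form a compact set on which mutual information is continuous.

\begin{Theorem}[Yachongka, Yagi, and Ochiai {\cite[Theorem 3]{vyo}}]\label{th:main}
Let the sources be i.i.d.\ on finite alphabets, as in Section \ref{sec:model}. If $P_{Y|X}$ is less noisy than $P_{Z|X}$, then
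\begin{align}
\mathcal{R}_G=\mathcal{A}_G,\qquad\mathcal{R}_C=\mathcal{A}_C. \label{main1}
\end{align}
If $P_{Z|X}$ is less noisy than $P_{Y|X}$, then
\begin{align}
\mathcal{R}_G=\mathcal{R}_C=\mathcal{A}_0. \label{main2}
\end{align}
\end{Theorem}

The proof is in Appendix \ref{app:main}. To see the idea of the achievability part, put
\begin{align}
r_A=I(\tX;U|A)=I(\tX;U)-I(A;U) \label{ra}
\end{align}
for $A\in\{X,Y,Z\}$. Once the codebook is fixed, an observer of $A^n$ has about $nr_A$ nats of uncertainty about the codeword. A hash of rate just above $r_Y$ therefore lets the decoder find the codeword, and this hash is the helper data. The hash can be lengthened to a rate just below $r_Z$ and still look uniform to Eve, and the added part is the key. An observer of $X^n$ remains uncertain about $nr_X$ nats of the helper data, so the helper data leaks only at rate $r_Y-r_X$. The resulting rates are those of the theorem, since
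\begin{align}
r_Z-r_Y&=I(Y;U)-I(Z;U), \nonumber\\
r_Y-r_X&=I(X;U|Y)\ge0. \label{rdiff}
\end{align}

\begin{Remark}
The achievability proof is valid for every finite-alphabet AC. The ordering of the channels is used only in the last step of the converse, to determine the sign of one sum.
\end{Remark}

\section{Examples}\label{sec:ex}
Both of the following special cases are noted in \cite{vyo}.

\subsection{Degraded Channels}
Suppose that $P_{YZ|X}=P_{Y|X}P_{Z|Y}$. By data processing, $P_{Y|X}$ is less noisy than $P_{Z|X}$. Thus \eqref{main1} holds, and the right-hand side of \eqref{r:s} equals $I(Y;U|Z)$. If instead $P_{YZ|X}=P_{Z|X}P_{Y|Z}$, then \eqref{main2} holds. This is \cite[Theorem 2]{vyo}.

\subsection{No Side Information at Eve}
If $Z$ is constant, \eqref{main1} holds for every main channel. The constraints become $R_S\le I(Y;U)$ and $R_L\ge I(X;U|Y)$, with $R_J\ge I(\tX;U|Y)$ in the GS model and $R_J\ge I(\tX;U)$ in the CS model. These are the regions of \cite{gk}.

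\section{Conclusion}\label{sec:con}
We gave a self-contained proof of the GS and CS capacity regions for less noisy ACs on finite alphabets. The main saving is that, when the test channel is sampled exactly, secrecy and privacy become two instances of one hashing inequality. Our converse depends on the less noisy ordering, and it does not answer the question, raised in \cite{vyo}, of whether one auxiliary random variable suffices for more capable ACs.

\appendices
\section{Proof of Theorem \ref{th:main}}\label{app:main}
We prove the converse for the two models together, and then achievability.

\subsection{Converse Part}
Call a finite-valued random variable $W$ {\em admissible} if $W-\tX^n-(X^n,Y^n,Z^n)$. In both models, $J$ and $(J,S)$ are admissible. Put
\begin{align*}
\Delta(W)=I(W;Y^n)-I(W;Z^n),\quad V_t=(Z^{t-1},Y_{t+1}^n).
\end{align*}
For admissible $W$ and $A\in\{\tX,X\}$, the chain $W-A^n-(Y^n,Z^n)$ gives
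\begin{align}
I(W;A^n|Z^n)=I(W;A^n|Y^n)+\Delta(W). \label{shift}
\end{align}

\begin{Lemma}\label{lem:single}
If $W$ is admissible, then $(W,V_t)-\tX_t-X_t-(Y_t,Z_t)$ for every $t$, and
\begin{align}
\Delta(W)=\sum_{t=1}^n\{I(W,V_t;Y_t)-I(W,V_t;Z_t)\}. \label{tele}
\end{align}
Moreover, some test channel with $|\mathcal{U}|\le|\tcX|+3$ satisfies
\begin{align}
\Delta(W)&=n\{I(Y;U)-I(Z;U)\}, \label{s1}\\
I(W;A^n|Y^n)&\ge nI(A;U|Y),\quad A\in\{\tX,X\}. \label{s2}
\end{align}
\end{Lemma}

\begin{proof}
Given $(W,\tX^n)$, the triples $(X_t,Y_t,Z_t)$ are independent with laws $P_{XYZ|\tX}(\cdot|\tX_t)$. This gives the Markov chain. For $A\in\{\tX,X\}$, it also shows that the law of $Z^{t-1}$ given $(W,A^n,Y^n)$ is $\prod_{i<t}P_{Z|AY}(\cdot|A_i,Y_i)$, which does not involve $A_t^n$. Hence
\begin{align}
H(A^n|W,Y^n)&=\sum_{t=1}^nH(A_t|W,A^{t-1},Y^n,Z^{t-1}) \nonumber\\
&\le\sum_{t=1}^nH(A_t|W,V_t,Y_t). \label{chain}
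\end{align}
Since $V_t$ is independent of $(Y_t,Z_t)$, the $t$th term of \eqref{tele} equals $I(W;Z^{t-1},Y_t^n)-I(W;Z^t,Y_{t+1}^n)$. These terms telescope to $\Delta(W)$.

Let $Q$ be uniform on $[1:n]$ and independent of everything else. Take $U=(Q,W,V_Q)$ and $(\tX,X,Y,Z)=(\tX_Q,X_Q,Y_Q,Z_Q)$. The latter tuple has the source law and is independent of $Q$, so \eqref{tele} and \eqref{chain} give \eqref{s1} and \eqref{s2}.

To reduce the alphabet, associate with each $u$ the point consisting of $P_{\tX|U=u}$ and the three numbers $H(Z|U=u)-H(Y|U=u)$, $H(\tX|Y,U=u)$, and $H(X|Y,U=u)$. These numbers are functions of $P_{\tX|U=u}$. The points lie in an affine space of dimension $|\tcX|+2$, so by Carath\'eodory's theorem their mean under $P_U$ is a convex combination of at most $|\tcX|+3$ of them. Using those weights as the law of $U$ preserves $P_{\tX}$ and the right-hand sides of \eqref{s1} and \eqref{s2}.
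\end{proof}

Now let $(R_S,R_J,R_L)$ be achievable in either model. Take a code satisfying \eqref{c:err}--\eqref{c:pri} with $\delta\le1/2$ and $n\ge1/\delta$. Set $W=(J,S)$, let $U$ be given by Lemma \ref{lem:single}, and put $F=H(S|J,Y^n)$. In this subsection, the constants in $O(\cdot)$ depend only on $|\mathcal{Y}|$.

\step{Analysis of Secret-Key Rate}
By the chain rule,
\begin{align*}
\Delta(W)-\Delta(J)&=I(S;Y^n|J)-I(S;Z^n|J)\\
&=H(S|J,Z^n)-F\\
&\ge\log M_S-2n\delta-F,
\end{align*}
where the inequality uses \eqref{c:key} and \eqref{c:sec}. The first line is at most $n\log|\mathcal{Y}|$, and Fano's inequality gives $F\le1+\delta\log M_S$. It follows that $\log M_S=O(n)$, hence that $F=O(n\delta)$, and hence that
\begin{align}
nR_S\le\Delta(W)-\Delta(J)+O(n\delta). \label{cv:s}
\end{align}

\step{Analysis of Storage Rate}
In the GS model, \eqref{c:sto} and \eqref{s2} give
\begin{align}
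n(R_J+\delta)&\ge H(J|Y^n)=H(W|Y^n)-F \nonumber\\
&\ge nI(\tX;U|Y)-F. \label{cv:jg}
\end{align}
In the CS model, $S$ is independent of $(\tX^n,Z^n)$, so
\begin{align}
n(R_J+\delta)&\ge I(J;\tX^n|S,Z^n)=I(W;\tX^n|Z^n) \nonumber\\
&\overset{\rm(a)}\ge n\{I(\tX;U|Y)+I(Y;U)-I(Z;U)\} \nonumber\\
&=nI(\tX;U|Z), \label{cv:jc}
\end{align}
where (a) uses \eqref{shift}, \eqref{s1}, and \eqref{s2}.

\step{Analysis of Privacy-Leakage Rate}
In both models, \eqref{c:pri} gives
\begin{align}
n(R_L+\delta)&-nI(X;Z)\ge I(J;X^n|Z^n) \label{cv:l0}\\
&\overset{\rm(b)}=I(J;X^n|Y^n)+\Delta(J) \nonumber\\
&\overset{\rm(c)}\ge nI(X;U|Y)-F+\Delta(J), \label{cv:l}
\end{align}
where (b) is \eqref{shift}, and (c) uses $I(S;X^n|J,Y^n)\le F$ and \eqref{s2}.

\step{Use of the Ordering}
Suppose that $P_{Y|X}$ is less noisy than $P_{Z|X}$. Then \eqref{tele}, applied to $J$, has nonnegative terms, so $\Delta(J)\ge0$. By \eqref{s1} and \eqref{cv:s}--\eqref{cv:l}, the test channel satisfies the three constraints of the relevant region to within $O(\delta)$. Let $\delta\downarrow0$ and pass to a convergent subsequence of test channels. This proves $\mathcal{R}_G\subseteq\mathcal{A}_G$ and $\mathcal{R}_C\subseteq\mathcal{A}_C$.

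Suppose instead that $P_{Z|X}$ is less noisy than $P_{Y|X}$. Subtracting \eqref{tele} for $J$ from \eqref{tele} for $W$ gives
\begin{align*}
\Delta(W)-\Delta(J)=\sum_{t=1}^n\{I(S;Y_t|J,V_t)-I(S;Z_t|J,V_t)\}.
\end{align*}
Given any value of $(J,V_t)$, we have $S-X_t-(Y_t,Z_t)$ with channel $P_{YZ|X}$, so every term is nonpositive. As $\delta\downarrow0$, \eqref{cv:s} gives $R_S=0$ and \eqref{cv:l0} gives $R_L\ge I(X;Z)$. Thus both capacity regions are contained in $\mathcal{A}_0$. \qed

\subsection{Achievability Proof}
The code with $M_J=M_S=1$ achieves $\mathcal{A}_0$ in both models, which completes the proof of \eqref{main2}.

For \eqref{main1}, fix a test channel and define $r_X,r_Y,r_Z$ by \eqref{ra}. If $r_Z\le r_Y$, every nonnegative tuple satisfying \eqref{r:s} and \eqref{r:l} lies in $\mathcal{A}_0$. We may therefore assume $r_Z>r_Y$. Take $\gamma$ with $0<2\gamma<r_Z-r_Y$, and set
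\begin{align}
M_J=\lceil e^{n(r_Y+\gamma)}\rceil,\quad M_S=\lceil e^{n(r_Z-r_Y-2\gamma)}\rceil. \label{sizes}
\end{align}
We begin with the GS model.

\step{Random Code Generation}
For every $u^n\in\mathcal{U}^n$, draw an exponential random variable $E_{u^n}$ of mean one, a uniform label $\phi(u^n)\in[1:M_J]$, and a uniform label $f(u^n)\in[1:M_S]$. All are independent of each other and of the sources, and together they form the codebook $\mathcal{C}$. For a nonnegative function $q$ on $\mathcal{U}^n$, let
\begin{align}
\omega(q)=\operatorname*{arg\,max}_{u^n}\ q(u^n)/E_{u^n}, \label{race}
\end{align}
with ties broken in a fixed order.

\step{Encoding}
Let $g(\tilde x^n)=\omega\big(P^n_{U|\tX}(\cdot|\tilde x^n)\big)$. The encoder computes $U^n=g(\tX^n)$ and outputs $J=\phi(U^n)$ and $S=f(U^n)$.

\step{Decoding}
The decoder outputs $\widehat S=f(\omega(q))$, where
\begin{align}
q(u^n)=P^n_{U|Y}(u^n|Y^n)\,\mathbf{1}\{\phi(u^n)=J\}. \label{dec}
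\end{align}

The analysis uses three lemmas, which are proved in Appendix \ref{app:lem}. The first is a finite form of the Poisson matching lemma \cite{la}.

\begin{Lemma}\label{lem:race}
Define $\omega$ as in \eqref{race} on any finite set. Let $p$ be a probability mass function and $q$ a nonnegative function on that set. Then $\omega(p)$ has law $p$, and if $p(u),q(u)>0$, then
\begin{align*}
\Pr\{\omega(q)\ne u\mid\omega(p)=u\}\le\log\Big(1+\frac{p(u)}{q(u)}\sum_{v\ne u}q(v)\Big).
\end{align*}
\end{Lemma}

The second is the hashing inequality. It assumes nothing about how the values of $g$ at different points depend on each other.

\begin{Lemma}\label{lem:hash}
Let $U-B-A$ be a Markov chain on finite alphabets. Let $g:\mathcal{B}\to\mathcal{U}$ be a random function such that $g(b)$ has law $P_{U|B}(\cdot|b)$ for each $b$, and let $h$ be a uniformly random function from $\mathcal{U}$ to a set of size $M$. If $g$, $h$, and $(A,B)$ are independent, then
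\begin{align*}
\log M&-H\big(h(g(B))\,\big|\,A,g,h\big)\\
&\le\E\log\Big(1+M\frac{P_{U|A}(U|A)}{P_{U|B}(U|B)}\Big).
\end{align*}
\end{Lemma}

\begin{Lemma}\label{lem:sum}
Let $T_n$ be the sum of $n$ independent copies of a finite-valued real random variable with mean $\mu$. Then $\E\log(1+e^{T_n})$ tends to zero exponentially in $n$ if $\mu<0$, and equals $n\mu+o(1)$ if $\mu>0$.
\end{Lemma}

By the first claim of Lemma \ref{lem:race}, when we average over $\mathcal{C}$ the sequences $(U^n,\tX^n,X^n,Y^n,Z^n)$ are exactly i.i.d.\ according to $P_{U|\tX}P_{\tX XYZ}$. Hence, for $A\in\{X,Y,Z\}$,
\begin{align*}
L_A=\log\frac{P^n_{U|\tX}(U^n|\tX^n)}{P^n_{U|A}(U^n|A^n)}
\end{align*}
is a sum of $n$ i.i.d.\ finite-valued terms of mean $r_A$. To each fixed codebook we attach three nonnegative numbers, computed with that codebook:
\begin{align*}
\epsilon&=\Pr\{\widehat S\ne S\},\\
\sigma&=\log(M_JM_S)-H(J,S|Z^n),\\
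\lambda&=\log M_J-H(J|X^n).
\end{align*}

\step{Analysis of Error Probability}
Condition on $\phi$ and on $(\tX^n,Y^n,U^n)=(\tilde x^n,y^n,u^n)$. This fixes $q$ in \eqref{dec}, with $q(u^n)=P^n_{U|Y}(u^n|y^n)>0$, and it affects the exponential variables only through the event $g(\tilde x^n)=u^n$. Thus Lemma \ref{lem:race} bounds the probability that $\omega(q)\ne u^n$. Since $\phi$ is independent of $(\tX^n,Y^n,U^n)$, the mean of $\sum_{v^n\ne u^n}q(v^n)$ over $\phi$ is at most $1/M_J$. Jensen's inequality now gives
\begin{align}
\E_{\mathcal{C}}[\epsilon]\le\E\log(1+e^{L_Y}/M_J). \label{b:err}
\end{align}

\step{Analysis of Secrecy and Privacy Leakage}
Apply Lemma \ref{lem:hash} with $B=\tX^n$ twice, first with side information $Z^n$ and $h=(\phi,f)$, and then with side information $X^n$ and $h=\phi$. We obtain
\begin{align}
\E_{\mathcal{C}}[\sigma]&\le\E\log(1+M_JM_Se^{-L_Z}), \label{b:sec}\\
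\E_{\mathcal{C}}[\lambda]&\le\E\log(1+M_Je^{-L_X}). \label{b:pri}
\end{align}

\step{Selection of a Codebook}
Without the rounding in \eqref{sizes}, the right-hand sides of \eqref{b:err}, \eqref{b:sec}, and \eqref{b:pri} have the form in Lemma \ref{lem:sum}, with $\mu$ equal to $-\gamma$, $-\gamma$, and $I(X;U|Y)+\gamma$, respectively; see \eqref{rdiff}. Rounding does not increase the first, multiplies the second by at most $4$, and adds at most $\log2$ to the third. Therefore
\begin{align*}
\E_{\mathcal{C}}[\lambda+n^2(\epsilon+\sigma)]\le n(I(X;U|Y)+2\gamma)
\end{align*}
for all large $n$. Fix a codebook for which the expression in brackets is at most its mean. The code is now deterministic, and
\begin{align*}
\lambda\le n(I(X;U|Y)+2\gamma),\qquad\epsilon+\sigma=O(1/n).
\end{align*}
Since $H(J|Z^n)\le\log M_J$ and $J-X^n-Z^n$, this code satisfies
\begin{align}
\log M_S-H(S|J,Z^n)&\le\sigma, \label{f:sec}\\
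I(X^n;J|Z^n)=H(J|Z^n)-H(J|X^n)&\le\lambda. \label{f:pri}
\end{align}
The left-hand side of \eqref{f:sec} is the sum of the nonnegative terms $\log M_S-H(S)$ and $I(S;J,Z^n)$, so both tend to zero. By \eqref{f:pri}, $I(X^n;J,Z^n)\le nI(X;Z)+\lambda$. Given $\delta$, choose $\gamma<\delta/2$. In view of \eqref{rdiff} and \eqref{sizes}, conditions \eqref{c:err}--\eqref{c:pri} then hold, for all large $n$, for every tuple satisfying \eqref{r:s}, \eqref{r:jg}, and \eqref{r:l}. Hence $\mathcal{A}_G\subseteq\mathcal{R}_G$.

\step{Achievability Proof of the CS Model}
Let $S'$ be the chosen key, and let $\oplus$ denote addition modulo $M_S$. The encoder runs the code just selected and publishes $J'=(J,S'\oplus S)$. The decoder subtracts $\widehat S$ from the second component, so the error probability is still $\epsilon$. The storage is $\log(M_JM_S)\le n(r_Z-\gamma)+\log4$, where $r_Z=I(\tX;U|Z)$. The sum $S'\oplus S$ is uniform and independent of $(X^n,J,Z^n)$, so the privacy leakage is unchanged. Finally, $S'$ is independent of $(S,J,Z^n)$, so by \eqref{f:sec},
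\begin{align*}
I(S';J',Z^n)&=I(S';S'\oplus S|J,Z^n)\\
&=\log M_S-H(S|J,Z^n)\le\sigma.
\end{align*}
Hence $\mathcal{A}_C\subseteq\mathcal{R}_C$. \qed

\section{Proofs of Lemmas \ref{lem:race}--\ref{lem:sum}}\label{app:lem}

\begin{proof}[Proof of Lemma \ref{lem:race}]
For constants $c_v\ge0$, integrating over $E_u$ gives
\begin{align*}
\Pr\{E_v>c_vE_u\text{ for all }v\ne u\}=\Big(1+\sum_{v\ne u}c_v\Big)^{-1}.
\end{align*}
Ties in $\omega(p)$ have probability zero, so for $p(u)>0$ the choice $c_v=p(v)/p(u)$ shows that $\Pr\{\omega(p)=u\}=p(u)$. Next take $c_v=p(v)/p(u)+q(v)/q(u)$. The event then implies $\omega(p)=\omega(q)=u$, and its probability is $p(u)/(1+\theta)$, where $\theta=\frac{p(u)}{q(u)}\sum_{v\ne u}q(v)$. The conditional probability in the lemma is thus at most $1-1/(1+\theta)\le\log(1+\theta)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hash}]
We may take $U=g(B)$, since this gives $(U,B,A)$ the prescribed law. By the definition of conditional entropy, the left-hand side is $\E\log(M\pi)$, where
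\begin{align*}
\pi=\sum_{b'}P_{B|A}(b'|A)\,\mathbf{1}\{h(g(b'))=h(U)\}.
\end{align*}
Condition on $(A,B,U)=(a,b,u)$. This affects $(g,h)$ only through the event $g(b)=u$. Distinct points collide under $h$ with probability $1/M$, so for each $b'$,
\begin{align*}
&\Pr\{h(g(b'))=h(u)\mid g(b)=u\}\\
&\quad\le\frac1M+\frac{\Pr\{g(b')=u\}}{\Pr\{g(b)=u\}}=\frac1M+\frac{P_{U|B}(u|b')}{P_{U|B}(u|b)}.
\end{align*}
Averaging over $b'$ with weights $P_{B|A}(b'|a)$ and using $U-B-A$, we get
\begin{align*}
\E[M\pi\mid a,b,u]\le1+M\frac{P_{U|A}(u|a)}{P_{U|B}(u|b)}.
\end{align*}
Apply Jensen's inequality to this conditional expectation, and average over $(a,b,u)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sum}]
Let $\mu<0$. The function $s\mapsto\E e^{sT_1}$ has value $1$ and derivative $\mu$ at zero, so $\E e^{sT_1}<1$ for some $s\in(0,1]$. Since $s\log(1+x)\le\log(1+x^s)\le x^s$ for $x\ge0$, we have
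\begin{align*}
\E\log(1+e^{T_n})\le s^{-1}(\E e^{sT_1})^n.
\end{align*}
For $\mu>0$, write $\log(1+e^{T_n})=T_n+\log(1+e^{-T_n})$ and apply the first case to $-T_n$.
\end{proof}

\end{document}
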